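# The minimax efficiency bound for integrating many uncertain external summaries of unknown validity

Claude

*Autonomous unpublished manuscript*

**Abstract:** An internal study estimates a $q$-dimensional parameter with precision $n$, and external studies report $d$ coefficients with precision at most $N$. At least a fraction $p$ of these, not known to the analyst, agree with the internal population. The rest have arbitrary biases. We characterize the minimax mean squared error in a Gaussian model of this problem when $K=d/q\to\infty$, $N/n$ grows more slowly than any power of $K$, and each study reports a bounded number of coefficients. For every collection of external models, and up to an arbitrarily small change in $p$, the risk is that of the internal study combined with the knowledge that the parameter lies in a least favorable set defined by Christoffel functions. The estimator attaining the bound uses external standard errors but not correlations. We evaluate the bound in two cases as $q\to\infty$. If the reported directions have uniformly near-normal projections and $N\log K=o(nq)$, the risk is asymptotic to $q/\{n+e(p)N\log K\}$, where $p^2/(2\pi)\le e(p)\le p^2/(1-p)^2$, and no collection of external models does better. If the reports repeat each internal coordinate $K$ times and $N\log K/n\to\infty$, the risk is asymptotic to a fixed positive fraction of $q/n$. The valid coefficients may be a minority throughout.

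**Keywords and phrases:** Christoffel function, data integration, minimax risk, oracle property, population heterogeneity, summary information.

## 1. Introduction

Published coefficients are often the only information that an investigator can obtain from other studies. When the external populations match the internal one, the efficient use of such summaries is well understood (Chatterjee et al. 2016; Zhang et al. 2020; Hu et al. 2022). When they may differ, penalized methods try to select the summaries that agree with the internal data (Chen et al. 2021; Zhai and Han 2022). The doubly penalized constrained maximum likelihood (dPCML) method of Zhai and Han (2024) does this coefficient by coefficient, and it accounts for sampling error in the external estimates. For fixed populations it is asymptotically as efficient as an oracle who knows the valid coefficients. Zhai and Han leave open the efficiency bound for their model.

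An oracle property does not supply such a bound, because it ignores biases comparable to the standard errors (Leeb and Pötscher 2008). Several authors have therefore sought guarantees that hold uniformly. Shrinkage can ensure that borrowing does no harm (Green and Strawderman 1991; Wang and Lin 2026), and minimax rates for estimation and inference are known under bounds on the biases (Chen et al. 2025; Meng and Li 2026). These results do not say what can be guaranteed under the premise of component-wise selection, which is that some coefficients are exactly valid and the rest are unrestricted.

In this article we answer that question for a large external literature, in a Gaussian model and under the growth conditions of Assumption 1. Theorem 1 gives matching upper and lower bounds for arbitrary external models. Theorems 2 and 3 evaluate them and lead to three conclusions when the internal and external precisions are comparable.

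1. The number $K$ of reported coefficients per internal parameter adds at most order $N\log K$ to the effective sample size. For the oracle it can add order $NK$.
2. In high dimension, sufficiently diverse external models add exactly $e(p)N\log K$, to first order. The guaranteed gain is thus unbounded even if most reported coefficients are biased.
3. Repeated reports of the same coordinates give only a bounded gain.

The closest results come from robust statistics. Kotekal and Gao (2024) found the minimax rate for a scalar mean when fewer than half of the observations have shifted means. The idea that Gaussian noise hides the high frequencies of the shifts, which produces the logarithm, is taken from their work and from Cai and Jin (2010). Diakonikolas et al. (2026) obtained a similar logarithmic rate, up to constants, for regression with random covariates and a minority of arbitrary responses. Learning from a minority of good data is the subject of list decoding (Charikar et al. 2017; Karmalkar et al. 2019). Our contributions are a characterization valid for every fixed design and every $p\in(0,1)$, and the exact constants that follow from it.

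## 2. Method

### 2.1. Notation and setup

We observe
$$
U\sim\mathcal N_q(\beta,n^{-1}I),\qquad Y_j=a_j^T\beta-\gamma_j+\epsilon_j,\qquad \epsilon_j\sim\mathcal N(0,N^{-1}),\quad j=1,\dots,d. \tag{1}
$$
Here $U$ is the standardized internal maximum likelihood estimator and $Y_j$ is a reported external coefficient. The internal counterpart of that coefficient is $a_j^T\beta$, and $\gamma_j$ is the difference between the two populations. The vectors $a_j$ are known, satisfy $|a_j|\le1$, and are called the *design*.

The external errors are independent of $U$ and independent between studies. Within a study their joint distribution is arbitrary and unknown.

Unequal standard errors are covered by rescaling each report and choosing $N$ so that $\max_j|a_j|\le 1$. Unreported coefficients are simply omitted. Model (1) is exact for normal linear regression with known error variance, known covariate distribution and normally distributed external estimates. For other regular regression models with known covariate distribution it is the usual local approximation. All our theorems concern (1).

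Let $\Theta_p$ consist of all $(\beta,\gamma)$ such that at least $pd$ components of $\gamma$ are zero. We study
$$
R_p=\inf_{\hat\beta}\ \sup\ \mathbb E|\hat\beta-\beta|^2,
$$
where the supremum is over $\Theta_p$ and over the within-study dependence. The internal estimator has risk $q/n$. Throughout,
$$
K=d/q,\qquad m=N\log K,\qquad \operatorname{av}_j=d^{-1}\sum_{j=1}^d,\qquad S=\operatorname{av}_j a_ja_j^T,
$$
so that $\operatorname{tr}S\le1$. The letter $Z$ denotes a standard normal variable.

### 2.2. Parameter values compatible with the external information

Let $\mathcal P$ be the set of finite sums $P(x)=\sum_l z_le^{i\xi_lx}$ with $z_l\in\mathbb C$ and $\xi_l\in[0,1]$. The *Christoffel function* of a probability measure $G$ on $\mathbb R$ is
$$
\lambda(G;t)=\inf\Big\{\int|P|^2dG:\ P\in\mathcal P,\ P(t)=1\Big\}\in[0,1].
$$
The following classical facts explain its role. Let $\Gamma_c$ be the centered Cauchy distribution with scale $c$.

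**Lemma 1.** *(i) Among probability measures whose characteristic function equals that of $G$ on $[-1,1]$, the largest possible mass at $t$ is $\lambda(G;t)$. It is attained by a measure $G_t$. (ii) $\lambda(\Gamma_c;t)\ge 2c/(t^2+c^2+2c)$.*

Thus $\lambda(G;t)$ is the largest probability of exact agreement with $t$ that low frequencies cannot rule out. For a family $\mathbf G=(G_1,\dots,G_d)$ of probability measures, define
$$
H_p(\mathbf G,m)=\big\{b\in\mathbb R^q:\ \operatorname{av}_j\lambda(G_j;\sqrt m\,a_j^Tb)\ge p\big\}.
$$
Let $r(H,n)=\inf_\delta\sup_{\beta\in H}\mathbb E|\delta(U)-\beta|^2$ be the minimax risk over $H$ using the internal study alone, with $r(\emptyset,n)=0$. Our efficiency bound is
$$
B(p)=B(p,n,m)=\sup_{\mathbf G}\ r\{H_p(\mathbf G,m),n\}. \tag{2}
$$
It is nonincreasing in $p$, and a change of units gives
$$
B(p,cn,cm)=B(p,n,m)/c. \tag{3}
$$

### 2.3. Asymptotic properties

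Limits are taken along a sequence of models (1), with $p\in(0,1)$ fixed. The dimension $q$ may be fixed or may grow.

**Assumption 1.** *(i) $K\to\infty$; (ii) $\limsup\log(N/n)/\log K\le0$; (iii) each study reports at most $d_0$ coefficients, with $d_0$ fixed.*

Part (ii) includes the setting $N/n\to c\in(0,\infty)$ of Zhai and Han (2024).

**Theorem 1** (Efficiency bound)**.** *Under Assumption 1, for every sequence of designs and every fixed $0<\varepsilon<\min(p,1-p)$,*
$$
\{1-o(1)\}B(p+\varepsilon)\le R_p\le\{1+o(1)\}B(p-\varepsilon).
$$
*The lower bound holds even if all external errors are known to be independent. If in addition $1+m/n=o(q)$, one sequence of estimators attains the upper bound for every $p$ and $\varepsilon$, without knowing $p$.*

The proofs of all results are in the Supplementary Material. Taking each $G_j$ in (2) to be Cauchy gives an explicit limit on borrowing in any dimension.

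**Corollary 1.** *Under Assumption 1, for every sequence of designs,*
$$
R_p\ge\frac{\{4/5-o(1)\}\,q}{n+p^2(1-p)^{-2}N\log K}.
$$

To obtain the exact constant, define
$$
\Lambda(v)=\sup_G\mathbb E\,\lambda(G;\sqrt vZ),\qquad v>0.
$$

**Proposition 1.** *$\Lambda$ is a continuous, strictly decreasing bijection from $(0,\infty)$ to $(0,1)$. The function $e(p)=1/\Lambda^{-1}(p)$ satisfies*
$$
\frac{p^2}{2\pi}\le e(p)\le\frac{p^2}{(1-p)^2}.
$$
*It is asymptotic to the left side as $p\to0$ and to the right side as $p\to1$.*

Call a sequence of designs *diverse* if
$$
\kappa=\sup_{|u|=1,\ x\in\mathbb R}\big|\operatorname{av}_j1\{\sqrt q\,a_j^Tu\le x\}-\Phi(x)\big|\to0 .
$$
For example, let the $a_j$ be independent and uniform on the unit sphere, as when each study reports the slope on its own random composite score. The Vapnik–Chervonenkis bound for half-spaces gives $\kappa\to0$ in probability as $q,K\to\infty$.

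**Theorem 2** (The best designs)**.** *Suppose that Assumption 1 holds and $q\to\infty$. For every sequence of designs,*
$$
R_p\ge\frac{\{1-o(1)\}\,q}{n+e(p)N\log K}.
$$
*If the designs are diverse and $N\log K=o(nq)$, then $R_p\sim q/\{n+e(p)N\log K\}$.*

With independent errors, the oracle has risk $\operatorname{tr}(nI+N\sum_{j:\gamma_j=0}a_ja_j^T)^{-1}$. For diverse designs this is $O\{q/(n+NK)\}$ uniformly on $\Theta_p$. Indeed, there is a $c_p>0$ such that eventually, for every unit vector $u$, at least $pd/2$ valid indices have $\sqrt q|a_j^Tu|\ge c_p$. When $N\asymp n$, the maximum risk of every estimator, including dPCML, therefore exceeds that of the oracle by a factor of order at least $K/\log K$.

The next result treats repeated reports of the same parameters, such as the same stratum means or the coefficients of uncorrelated covariates. Let $M(p)$ be the supremum of the Bayes risk for estimating $\theta$ from $\theta+Z$, over finitely supported priors with mass at least $p$ at zero. This is the minimax risk for sparse normal means (Donoho and Johnstone 1994). It is concave and nonincreasing on $[0,1]$, and it is positive and continuous on $(0,1)$.

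**Theorem 3** (Repeated reports)**.** *Suppose that Assumption 1 holds, $q\to\infty$ and $N\log K/n\to\infty$. If each coordinate vector of $\mathbb R^q$ occurs exactly $K$ times among the $a_j$, then $R_p\sim M(p)\,q/n$.*

Theorems 2 and 3 can apply to literatures with the same size, precision and valid fraction. The ratio $R_p/(q/n)$ then tends to zero for diverse reports and to $M(p)>0$ for repeated ones.

## 3. Implementation

### 3.1. A regularized Christoffel function

For $C_0\ge1$, let $\mathcal K$ be the class of functions $k:\mathbb R\to[0,C_0]$ that satisfy $k(0)=1$ and extend to entire functions of exponential type at most one. Their Fourier transforms are supported in $[-1,1]$, and Bernstein's inequality gives $|k'|\le C_0$. The class is convex, and it is compact under locally uniform convergence. Define
$$
\ell(G;t)=\min_{k\in\mathcal K}\int k(x-t)\,dG(x),\qquad F(x)=\Big\{\frac{\sin(x/2)}{x/2}\Big\}^2 .
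$$

**Lemma 2.** *(i) $\ell(G;\cdot)$ is $C_0$-Lipschitz and $\lambda(G;t)\le\ell(G;t)\le (G*F)(t)\le1$. In particular, $\int\ell(G;t)\,dt\le2\pi$.*

*(ii) For $\eta\in(0,1/4]$ there is a $C_0=C_0(\eta)$ such that every $G$ has a companion probability measure $G'$ with*
$$
\ell(G;t)\le\lambda\{G';(1-\eta)t\}+3\eta\qquad\text{for all }t.
$$

### 3.2. The estimator

The estimator reads the studies in turn and constructs a family $\mathbf G$ whose compatible set contains $\beta$ with high probability. The updating follows the idea of defensive forecasting (Vovk et al. 2005).

Fix $\eta\le1/4$ with $1/\eta$ an integer, and put
$$
C_0=C_0(\eta),\qquad h=\eta/C_0,\qquad \sigma^2=(1-\eta)\log K,\qquad \alpha=K^{-1+\eta/5}.
$$
Let $\chi$ be a smooth even function that equals one near $[-1,1]$ and vanishes for $|\xi|\ge(1-\eta)^{-1/4}$. Let $\psi_+$ have Fourier transform $\chi(\xi)e^{\sigma^2\xi^2/2}$. For $k\in\mathcal K$ put $k^\sharp=k*\psi_+$, so that
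$$
\mathbb E\,k^\sharp(x+\sigma Z)=k(x). \tag{4}
$$

**Step 0.** Using auxiliary normal noise, obtain from $U$ independent normal vectors $U_1,U_2,U_3$ with mean $\beta$ and precisions $\eta n$, $(1-\eta)^3n$ and $\eta n$. This is possible because the precisions sum to at most $n$. Move the origin to $U_1$, subtracting $a_j^TU_1$ from $Y_j$. For Steps 1 and 2, multiply $\beta$ and $Y$ by $\{(1-\eta)m\}^{1/2}$, so that the external errors have variance $\sigma^2$.

Take the cubic lattice of mesh $h$ aligned with the eigenvectors of $S$. Let $\mathcal G$ be its points of norm at most $K\sqrt q$, and set $W(b)=1/|\mathcal G|$ for $b\in\mathcal G$.

**Step 1.** For each coefficient $j$ of the next study, choose a probability measure $G_j$ and functions $k_{jb}\in\mathcal K$ such that
$$
\sum_bW(b)\,k_{jb}(x-a_j^Tb)\le\sum_bW(b)\{\ell(G_j;a_j^Tb)+\eta\}\qquad\text{for all }x. \tag{5}
$$

**Step 2.** Multiply each $W(b)$ by $1+\alpha D(b)$, where
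$$
D(b)=\sum_{j\text{ in this study}}\{k^\sharp_{jb}(Y_j-a_j^Tb)-\ell(G_j;a_j^Tb)-\eta\}.
$$
Repeat Steps 1 and 2 until all studies have been used.

**Step 3.** Return to the original units and let $\mathbf G'$ be the family of companions. Apply to $U_2$ a minimax rule for the set $H_{p-8\eta}\{\mathbf G',(1-\eta)^3m\}$. Project the result onto the ball $\mathcal B$ of radius $(q/n)^{1/2}\log K$ about $U_1$.

**Step 4.** If $p$ is unknown, carry out Step 3 for $p=\eta,2\eta,\dots,1$ and return the result closest to $U_3$.

The estimator in Theorem 1 is obtained by letting $\eta\to0$ sufficiently slowly.

## 4. Discussion

Under Assumption 1, a large and partly valid literature is equivalent in minimax risk to a restriction of the internal parameter space. For diverse designs in high dimension, this restriction is worth $e(p)N\log K$ internal observations. Doubling the precision of the external studies doubles their worth, whereas achieving the same by adding studies requires squaring $K$. Standard errors suffice to attain the bound, since independence is asymptotically a least favorable form of within-study dependence.

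The results have limitations. They are proved for the Gaussian model (1), and we have not transferred them to non-Gaussian regressions of growing dimension or to an unknown covariate distribution. Convergence in $K$ may be slow, and we make no claim about numerical performance with a few studies. The estimator uses a grid of size exponential in $q$, so whether the bound is attainable in polynomial time remains open. Finally, knowing that the correlations within studies are nonzero, and knowing their values, may permit a smaller risk.

## Supplementary Material

Constants $c$ and $C$ may depend on $\eta$, $\varepsilon$ and $d_0$. Inequalities involving powers of $K$ are asserted for all sufficiently large $K$. We use the standard minimax theorem in the following form: $r(H,n)$ is attained, and it equals the supremum of the Bayes risks of finitely supported priors on $H$ (Le Cam 1986, Chapter 2).

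### S1. Proofs of the lemmas and a preliminary bound

*Proof of Lemma 1.* (i) The integral $\int|P|^2dG$ depends only on the characteristic function $\hat G$ on $[-1,1]$. So no measure with the same values there has mass greater than $\lambda=\lambda(G;t)$ at $t$.

Conversely, $\int|P|^2dG\ge\lambda|P(t)|^2$ for all $P\in\mathcal P$. This says that $\hat G(\xi)-\lambda e^{it\xi}$ is positive definite on $(-1,1)$. By Krein's (1940) theorem, a continuous positive definite function on such an interval is the restriction of the Fourier transform of a finite positive measure. Adding $\lambda\delta_t$ to that measure gives $G_t$.

(ii) For $P\in\mathcal P$ put $A_0=\sum_lz_le^{-c\xi_l}$ and $A(u)=\sum_{l:\xi_l>u}z_le^{-c(\xi_l-u)}$. Since $\hat\Gamma_c(\xi)=e^{-c|\xi|}$, direct integration gives
$$
\int|P|^2d\Gamma_c=|A_0|^2+2c\int_0^1|A(u)|^2du,\qquad P(t)=A_0+(c+it)\int_0^1e^{itu}A(u)\,du .
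$$
The Cauchy–Schwarz inequality yields
$$
|P(t)|^2\le\Big(1+\frac{c^2+t^2}{2c}\Big)\int|P|^2d\Gamma_c, \tag{6}
$$
which proves (ii). ∎

If $k$ is bounded on $\mathbb R$ and of exponential type at most one, then
$$
G_t*k=G*k. \tag{7}
$$
For type less than one, write $k=k*\omega$, where $\omega$ is a Schwartz function with Fourier transform supported in $(-1,1)$, and note that $(G_t-G)*\omega=0$. The general case follows by dilation and bounded convergence.

*Proof of Lemma 2.* (i) The Lipschitz property follows from $|k'|\le C_0$. By (7),
$$
\lambda(G;t)=G_t(\{t\})\le\int k(x-t)\,dG_t(x)=\int k(x-t)\,dG(x)
$$
for every $k\in\mathcal K$. Also $F\in\mathcal K$, $F\le 1$ and $\int F=2\pi$.

(ii) Put $\tau=1-\eta$, and let $G_*$ be the law of $\tau X$ for $X\sim G$. Define $G'=(1-\eta)G_*+\eta\,G_**\Gamma_1$, and let $f$ be the density of $G_**\Gamma_1$. The function $w(x)=F(\eta x)$ has type $\eta$ and satisfies $w(x)\le5\eta^{-2}/(1+x^2)$.

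If $f(\tau t)\le\eta^3/(5\pi)$, take $k=w$. Then
$$
\ell(G;t)\le5\pi\eta^{-2}f(\tau t)\le\eta.
$$

Otherwise choose $P\in\mathcal P$ with $P(\tau t)=1$ and $\int|P|^2dG'\le\lambda(G';\tau t)+\eta\le 2$. Then $\int|P|^2f\le2/\eta$. Moreover, $f(\tau t+y)\ge f(\tau t)/\{2(1+y^2)\}$, so $\int|P(\tau t+y)|^2d\Gamma_1(y)\le C$. By (6), $|P(\tau t+y)|^2\le C(1+y^2)$.

Hence $k(x)=|P(\tau t+\tau x)|^2w(x)$ is bounded by a constant $C_0(\eta)$. It has type at most $\tau+\eta=1$ and satisfies $k(0)=1$. Therefore
$$
\ell(G;t)\le\int|P|^2dG_*\le\frac{\lambda(G';\tau t)+\eta}{1-\eta}\le\lambda(G';\tau t)+3\eta. \qquad ∎
$$

Now take every $G_j=\Gamma_c$ with $c=(1-p)/p$. By Lemma 1(ii) and Jensen's inequality, $H_p(\mathbf G,m)$ contains every $b$ with $m\,b^TSb\le c^2$. Since $\operatorname{tr}S\le1$, it contains the cube of half-side $c/\sqrt m$ aligned with the eigenvectors of $S$. The minimax risk over a cube is at least $4/5$ of its linear minimax risk (Donoho et al. 1990). Thus
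$$
B(p)\ge\frac{(4/5)\,q}{n+p^2(1-p)^{-2}m}. \tag{8}
$$
Corollary 1 follows from (8) and Theorem 1 on letting $\varepsilon\to0$.

By (8) and Assumption 1(ii), for every fixed $p\in(0,1)$ and $a>0$,
$$
(q/n)K^{-a}=o\{B(p)\}. \tag{9}
$$

### S2. Proof of the lower bound in Theorem 1

Fix $\eta\le\min(\varepsilon/2,1/4)$, and put $n_2=(1-\eta)^{-3}n$ and $m_2=(1-\eta)^{-3}m$. Take any $\mathbf G$ and any finitely supported prior for $\beta$ on $H_{p+\varepsilon}(\mathbf G,m_2)$. Let the external errors be independent.

*Choice of the biases.* Multiply $Y$ by $\sqrt{m_2}$. In this proof the external errors then have variance $\sigma^2=(1-\eta)^{-3}\log K$. Put $t_j=\sqrt{m_2}\,a_j^T\beta$. Given $\beta$, draw the external means independently as
$$
\mu_j\sim(1-\eta)(G_j)_{t_j}+\eta\,G_j*\Gamma_1 .
$$
Coefficient $j$ is valid when $\mu_j=t_j$. The average probability of this is at least $(1-\eta)(p+\varepsilon)\ge p+\varepsilon/2$. By Hoeffding's inequality, the event $E$ that at least $pd$ coefficients are valid has conditional probability at least $1-e^{-\varepsilon^2d/2}$.

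*The reports carry little information.* Let $\phi_\sigma$ be the $\mathcal N(0,\sigma^2)$ density. Given $\beta$, the density of $Y_j$ is $f_j+(1-\eta)g_j$, where
$$
f_j=\{(1-\eta)G_j+\eta G_j*\Gamma_1\}*\phi_\sigma,\qquad g_j=\{(G_j)_{t_j}-G_j\}*\phi_\sigma .
$$
The density $f_j$ does not depend on $\beta$.

Let $\chi_0$ be smooth and even, equal to one on $[-1+\eta,1-\eta]$, and supported in $(-1,1)$. In the formula for $g_j$ we may replace $\phi_\sigma$ by the function $\psi$ with Fourier transform $(1-\chi_0(\xi))e^{-\sigma^2\xi^2/2}$. Fourier inversion gives
$$
(1+x^2)|\psi(x)|\le C\int(|\hat\psi|+|\hat\psi''|)\le C\sigma^4e^{-\sigma^2(1-\eta)^2/2}\le C\sigma^4K^{-(1+\eta)/2}.
$$

The function $k_0(x)=F(x)+F(x-\pi)$ has type one and lies between two positive multiples of $1/(1+x^2)$. By (7),
$$
|g_j|\le C\sigma^4K^{-(1+\eta)/2}\{(G_j)_{t_j}+G_j\}*k_0=2C\sigma^4K^{-(1+\eta)/2}\,G_j*k_0 .
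$$
Jensen's inequality gives $(\Gamma_1*\phi_\sigma)(x)\ge1/\{\pi(1+\sigma^2+x^2)\}$, so $f_j\ge c\sigma^{-2}G_j*k_0$. Consequently
$$
\int g_j^2/f_j\le C\sigma^{10}K^{-1-\eta}.
$$

Let $P_\beta$ be the conditional law of $Y$, and let $Q$ have density $\prod_jf_j$. Kullback–Leibler divergence is at most chi-squared divergence, so $\mathrm{KL}(P_\beta\|Q)\le qK^{-\eta/2}$.

For each $\beta$, now condition the biases on $E$, and call the resulting law of $Y$ $P'_\beta$. The prior is then supported on $\Theta_p$. With $\delta=\Pr(E^c\mid\beta)$ and $h_2$ the binary entropy, the chain rule gives
$$
(1-\delta)\,\mathrm{KL}(P'_\beta\|Q)\le\mathrm{KL}(P_\beta\|Q)+h_2(\delta).
$$
Under the conditioned prior, the mutual information therefore satisfies $I(\beta;Y)\le3qK^{-\eta/2}$.

*From information to risk.* Let $U^{(\nu)}\sim\mathcal N_q(\beta,\nu^{-1}I)$ be independent of $Y$ given $\beta$. Let $\rho(\nu)$ and $\rho_Y(\nu)$ be the Bayes risks based on $U^{(\nu)}$ and on $(U^{(\nu)},Y)$, in the original units. Both are nonincreasing. By the identity of Guo et al. (2005), they are twice the derivatives in $\nu$ of $I(\beta;U^{(\nu)})$ and $I(\beta;U^{(\nu)}\mid Y)$, respectively.

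The difference of these two informations is $I(U^{(\nu)};Y)$, which lies in $[0,I(\beta;Y)]$. Integrating over $[n,n_2]$ gives
$$
R_p\ge\rho_Y(n)\ge\rho(n_2)-\frac{2I(\beta;Y)}{n_2-n}\ge\rho(n_2)-\frac{6qK^{-\eta/2}}{\eta n}.
$$
Take the supremum over the prior and over $\mathbf G$. By (3) and (9),
$$
R_p\ge\{(1-\eta)^3-o(1)\}B(p+\varepsilon).
$$
Since $\eta$ is arbitrary, the lower bound follows. ∎

### S3. Proof of the upper bound in Theorem 1

We use the notation of Section 3.2.

*Step 1 is possible.* Normalize the weights to sum to one. Apply Sion's (1958) minimax theorem to the compact convex set $\mathcal K^{\mathcal G}$ and the convex set of finitely supported probability measures. It gives
$$
\min_{(k_b)}\ \sup_x\sum_bW(b)k_b(x-a_j^Tb)=\sup_G\sum_bW(b)\,\ell(G;a_j^Tb).
$$
Choosing $G_j$ within $\eta/2$ of the supremum gives (5). The same choice works for all nearby weights. By compactness of the simplex, finitely many choices suffice, so all the steps can be carried out measurably.

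*The compatible set contains $\beta$.* Fix $(\beta,\gamma)\in\Theta_p$ and condition on $U_1$. Work in the units of Steps 1 and 2, and write $\mu_j$ for the mean of $Y_j$. Plancherel's theorem gives
$$
\|\psi_+\|_1\le C(\|\hat\psi_+\|_2+\|\hat\psi_+'\|_2)\le C(1+\sigma^2)K^{1/2-\eta/4}.
$$
Thus $\|k^\sharp\|_\infty+2\le T:=K^{1/2-\eta/5}$ for all $k\in\mathcal K$. In particular, $\alpha|D(b)|\le\alpha d_0T\le1/2$. A volume comparison gives $|\mathcal G|\le K^{2q}$.

The choices in Step 1 depend only on earlier studies. By (4), and by (5) at $x=\mu_j$, the total weight $\sum_bW(b)$ is a positive supermartingale starting at one. This uses only the marginal distribution of each error in the current study. With probability at least $1-1/K$, all final weights are therefore at most $K$.

On that event, use $\log(1+x)\ge x-x^2$ for $|x|\le1/2$ to obtain, for all $b\in\mathcal G$,
$$
\operatorname{av}_j\{k^\sharp_{jb}(Y_j-a_j^Tb)-\ell(G_j;a_j^Tb)-\eta\}\le\frac{3q\log K}{\alpha d}+\alpha d_0T^2\le\eta. \tag{10}
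$$
The last inequality holds because $\alpha d=qK^{\eta/5}$ and $\alpha T^2=K^{-\eta/5}$.

Suppose that $\beta\in\mathcal B$. By Assumption 1(ii), the lattice point $b_0$ nearest to $\beta$ belongs to $\mathcal G$. Because the lattice is aligned with $S$,
$$
\operatorname{av}_j|a_j^T(\beta-b_0)|\le h(\operatorname{tr}S)^{1/2}\le\eta/C_0. \tag{11}
$$
The terms $k^\sharp_{jb_0}(Y_j-a_j^Tb_0)-k_{jb_0}(\mu_j-a_j^Tb_0)$, summed within studies, are martingale differences. Their average over $j$ has variance at most $d_0T^2/d\le d_0K^{-2\eta/5}$. By Chebyshev's inequality, it is at least $-\eta$ except with probability $CK^{-2\eta/5}$.

The functions $k_{jb_0}$ are nonnegative, $C_0$-Lipschitz and equal to one at zero. Since $\mu_j=a_j^T\beta$ for at least $pd$ indices, (11) gives
$$
\operatorname{av}_jk_{jb_0}(\mu_j-a_j^Tb_0)\ge p-\eta.
$$
Combining these bounds with (10) yields $\operatorname{av}_j\ell(G_j;a_j^Tb_0)\ge p-4\eta$. Lemma 2 and (11) then give
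$$
\operatorname{av}_j\lambda\{G_j';(1-\eta)a_j^T\beta\}\ge p-8\eta .
$$

In the original units, this says that $\beta\in H_{p-8\eta}\{\mathbf G',(1-\eta)^3m\}$. Also
$$
\Pr(\beta\notin\mathcal B)=\Pr(\chi_q^2>\eta q\log^2K)\le e^{-c\log^2K}.
$$
So the event that $\beta$ lies in both the compatible set and $\mathcal B$ has probability at least $1-K^{-\eta/5}$, uniformly on $\Theta_p$.

*The risk.* This event is independent of $U_2$. On it, projection onto $\mathcal B$ does not increase the loss, and by (3) the conditional risk is at most $(1-\eta)^{-3}B(p-8\eta)$.

On the complement, the error is at most $|U_1-\beta|+(q/n)^{1/2}\log K$. By the Cauchy–Schwarz inequality, the complement contributes at most $C(q/n)K^{-\eta/10}\log^2K$. Taking $8\eta\le\varepsilon$, using (9) and letting $\eta\to0$ slowly proves the upper bound.

*Unknown $p$.* Let $b^*$ be the Step 3 estimate for the largest grid value not exceeding $p$, and let $\hat b$ be the estimate selected in Step 4. Condition on all the candidates. Let $V$ be the largest absolute projection of $\sqrt{\eta n}\,(U_3-\beta)$ on the unit vectors pointing from $b^*$ to the other candidates. Then $\mathbb EV^2\le1/\eta$.

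The inequality $|U_3-\hat b|\le|U_3-b^*|$ implies
$$
|\hat b-\beta|^2-|b^*-\beta|^2\le\frac{2V}{\sqrt{\eta n}}\big(|\hat b-\beta|+|b^*-\beta|\big).
$$
Selection therefore adds at most $2/(\eta\sqrt n)$ to the root mean squared error. By (8), this is negligible when $1+m/n=o(q)$. The grid is finite for each $\eta$, so a single slowly decreasing sequence of values of $\eta$ works for every $p$ and $\varepsilon$. ∎

### S4. Proof of Proposition 1

Lemma 1(ii) with $c=\sqrt v$ and Jensen's inequality give the first inequality below. Lemma 2(i) gives the second:
$$
(1+\sqrt v)^{-1}\le\Lambda(v)\le(2\pi/v)^{1/2}. \tag{12}
$$

Let $v'>v$. Comparing normal densities gives $\Lambda(v')\ge(v/v')^{1/2}\Lambda(v)$. For any $G$, the function $z\mapsto\mathbb E\lambda(G;z+\sqrt vZ)$ is at most $\Lambda(v)$, by translating $G$, and its integral is at most $2\pi$. Its average under $\mathcal N(0,v'-v)$ is largest when it equals $\Lambda(v)$ on a centered interval. Hence
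$$
\Lambda(v')\le\Lambda(v)\Pr\{\sqrt{v'-v}\,|Z|\le\pi/\Lambda(v)\}<\Lambda(v).
$$
So $\Lambda$ is continuous and strictly decreasing. Its range and the bounds on $e(p)$ follow from (12).

For fixed $c$, Lemma 1(ii) gives
$$
\liminf_{v\to\infty}\sqrt v\,\Lambda(v)\ge\frac{\sqrt{2\pi}\,c}{\sqrt{c^2+2c}}.
$$
Letting $c\to\infty$ proves the assertion for $p\to0$.

For $p\to1$, write $\hat G(1)=re^{i\vartheta}$ with $|\vartheta|\le\pi$. Lemma 1(i) implies that $\lambda=\lambda(G;t)$ satisfies $|\hat G(1)-\lambda e^{it}|\le1-\lambda$. If $r=1$, then $\lambda=0$ for almost every $t$. Otherwise, with $x=(1-r)/(1+r)$, the inequality rearranges to
$$
1-\lambda\ge\frac y{1+y},\qquad y=x\cos^2\frac{t-\vartheta}2+\frac1x\sin^2\frac{t-\vartheta}2\ \ge x .
$$

Let $v\to0$, with $G$ depending on $v$ and $t=\sqrt vZ$. Pass to a subsequence on which $x/\sqrt v\to x_0\in[0,\infty]$ and $\vartheta/\sqrt v\to\vartheta_0\in[-\infty,\infty]$. If $x_0\in\{0,\infty\}$ or $|\vartheta_0|=\infty$, Fatou's lemma shows that $\mathbb E(1-\lambda)/\sqrt v\to\infty$. In the remaining case it gives
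$$
\liminf\frac{\mathbb E(1-\lambda)}{\sqrt v}\ge x_0+\frac{1+\vartheta_0^2}{4x_0}\ge1.
$$
Together with (12), this proves $1-\Lambda(v)\sim\sqrt v$. ∎

### S5. Proof of Theorem 2

By (3) we may choose units in which $m=1$. Write $s^2$ for the internal variance per coordinate in these units, which equals the original ratio $m/n$. By Theorem 1 and the continuity of $e$, it suffices to prove two statements:

* If $\Lambda(v)>p$, then $B(p)\ge\{1-o(1)\}\,qvs^2/(v+s^2)$.
* If $\Lambda(v)<p$ and $\kappa\to0$, then $B(p)\le qvs^2/(v+s^2)+O(s^2)$.

The term $O(s^2)$ is negligible when $1+s^2=o(q)$.

*Lower bound.* Choose $G$ with $\mathbb E\lambda(G;\sqrt vZ)>p$. Let $\Pi$ be the projection onto the eigenspaces of $S$ with eigenvalues at most $q^{-1/2}$. Its rank is $q'\ge q-\sqrt q$.

Draw $\beta\sim\mathcal N(0,v\Pi)$ and, independently, $\zeta_j\sim\mathcal N\{0,v(1-|\Pi a_j|^2)\}$. Each $t_j=a_j^T\beta+\zeta_j$ is $\mathcal N(0,v)$. For $i\ne j$, the correlation of $t_i$ and $t_j$ is $a_i^T\Pi a_j$.

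Functions of two jointly normal variables have absolute correlation at most that of the variables (Gebelein 1941). Therefore
$$
\operatorname{Var}\{\operatorname{av}_j\lambda(G;t_j)\}\le d^{-1}+\operatorname{av}_i\operatorname{av}_j|a_i^T\Pi a_j|\le d^{-1}+\{\operatorname{tr}(\Pi S\Pi)^2\}^{1/2}\le d^{-1}+q^{-1/4}.
$$
We can thus fix values of the $\zeta_j$ such that, with $G_j$ the translate of $G$ by $-\zeta_j$, the set $H_p(\mathbf G,1)$ has prior probability tending to one.

Given $U$, the vector $\beta$ is normal with covariance $\{vs^2/(v+s^2)\}\Pi$. By Anderson's (1955) inequality, the loss of any estimator is stochastically at least $\{vs^2/(v+s^2)\}\chi^2_{q'}$. Since $\chi^2_{q'}/q\to1$ in probability, restricting to the compatible set proves the first statement.

*Upper bound.* Choose $\eta$ so that $\Lambda\{(1-\eta)^2v\}+4\eta<p$. Take $C_0=C_0(\eta)$ and $h=\eta/C_0$, and let $\omega$ be the uniform density on $[-h,h]$.

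Suppose that $H_p(\mathbf G,1)$ contains points $b_1,\dots,b_L$ such that
$$
|b_l-\bar b_l|^2=qv_l>qv,
$$
where $\bar b_l$ is the projection of $b_l$ onto the span of its predecessors. We show that $L$ is bounded. For $a\in\mathbb R^q$ define the $L^2(\mathbb R)$ function
$$
\Delta_a=\frac1L\sum_{l=1}^L\big\{\omega(\cdot-a^Tb_l)-(\omega*\phi_{\sqrt{v_l}})(\cdot-a^T\bar b_l)\big\}.
$$

Write $\ell_j=\ell(G_j;\cdot)$. By Lemma 2(i), $\lambda(G_j;\cdot)\le\ell_j*\omega+\eta$ and $\|\ell_j\|_2\le\sqrt{2\pi}$. By Lemma 2(ii) and the monotonicity of $\Lambda$, the integral of $\ell_j$ against any translate of $\omega*\phi_{\sqrt{v_l}}$ is at most $\Lambda\{(1-\eta)^2v\}+3\eta$. Averaging the defining inequality of $H_p$ over $l$ gives
$$
p\le\Lambda\{(1-\eta)^2v\}+4\eta+\big(2\pi\operatorname{av}_j\|\Delta_{a_j}\|_2^2\big)^{1/2}. \tag{13}
$$

If $a\sim\mathcal N(0,I/q)$, the summands of $\Delta_a$ are martingale differences in $L^2(\mathbb R)$. In that case
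$$
\mathbb E\|\Delta_a\|_2^2\le\|\omega\|_2^2/L=1/(2hL).
$$

To pass to the actual design, expand the square. Then $\|\Delta_a\|_2^2$ is a linear combination of terms $g(a^Tu)$, with coefficients whose absolute values sum to 4. Each $u$ is a fixed vector. Each $g$ is $\omega*\omega$ convolved with a centered, possibly degenerate, normal law. Such a $g$ is unimodal and has total variation at most $1/h$. Integration by parts shows that its average over the design differs from its Gaussian expectation by at most $\kappa/h$, whatever the length of $u$. Hence
$$
\operatorname{av}_j\|\Delta_{a_j}\|_2^2\le\frac1{2hL}+\frac{4\kappa}h .
$$

This contradicts (13) for some fixed $L=L(p,v)$ once $\kappa$ is small. Choosing the $b_l$ greedily now shows that, for every $\mathbf G$, the set $H_p(\mathbf G,1)$ lies within distance $\sqrt{qv}$ of a subspace of dimension less than $L$.

Keep the component of $U$ in that subspace, and multiply its orthogonal component by $v/(v+s^2)$, as in Pinsker's (1980) rule for a ball. The risk of this rule on the compatible set is at most $Ls^2+qvs^2/(v+s^2)$. ∎

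### S6. Proof of Theorem 3

*Lower bound.* With every $G_j=\delta_0$, the set $H_{p+\varepsilon}(\mathbf G,m)$ contains all vectors having at least $(p+\varepsilon)q$ zero coordinates. Draw the coordinates of $\sqrt n\beta$ independently from a finitely supported prior with mass at least $p+2\varepsilon$ at zero. The compatible set has probability tending to one.

Estimators may be projected onto a cube containing the support of the prior, where the loss is $O(q/n)$. Restricting the prior to the compatible set thus changes the Bayes risk by $o(q/n)$. It follows that
$$
\liminf\,(n/q)B(p+\varepsilon)\ge M(p+2\varepsilon).
$$

*Upper bound.* Take a finitely supported prior on $H_{p-\varepsilon}(\mathbf G,m)$. Let $p_i$ be the average of $\mathbb E\lambda(G_j;\sqrt m\beta_i)$ over the $K$ reports of coordinate $i$. Then $q^{-1}\sum_ip_i\ge p-\varepsilon$.

By Lemma 2(i) and the bound $F(x)\le\min(1,4/x^2)$,
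$$
p_i\le\sup_x\mathbb EF(x-\sqrt m\beta_i)\le\sup_x\Pr(|\sqrt m\beta_i-x|\le2/\sqrt\varepsilon)+\varepsilon .
$$
So $\theta=\sqrt n\beta_i$ is within $\delta=2\{n/(\varepsilon m)\}^{1/2}$ of a finitely supported variable $\theta'$ that has an atom of mass at least $(p_i-\varepsilon)_+$. Note that $\delta\to0$.

Let $g$ be the Bayes rule for $\theta'$. Its error equals $Z-\mathbb E(Z\mid\theta'+Z)$, whose fourth moment is at most 48. The chi-squared divergence between unit-variance normal laws with means at most $\delta$ apart is at most $e^{\delta^2}-1$. By the Cauchy–Schwarz inequality,
$$
\mathbb E\{g(\theta+Z)-\theta'\}^2\le M\{(p_i-\varepsilon)_+\}+\{48(e^{\delta^2}-1)\}^{1/2}.
$$
Replacing $\theta'$ by $\theta$ on the left costs a further $O(\delta)$.

Sum over the coordinates and use the concavity of $M$ to get
$$
B(p-\varepsilon)\le(q/n)\{M(p-2\varepsilon)+o(1)\}.
$$
Theorem 1 and the continuity of $M$ complete the proof. ∎
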